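# EXACT ERROR EXPONENTS FOR RANDOM VORONOI APPROXIMATION OF STOCHASTIC MATHEMATICAL PROGRAMS WITH VERTICAL COMPLEMENTARITY CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider stochastic mathematical programs with vertical complementarity constraints (SMPVCC) in which the distribution is replaced by $N$ independent scenarios in $\mathbb R^q$, $q\ge2$, weighted by the probabilities of their Voronoi cells. The error probability is known to decay exponentially in $N$, and we determine the exponent. Suppose that the support is a compact $C^1$ domain, the density is positive and Lipschitz, the data are smooth, the deterministic constraint set is a polytope, and the active constraint gradients are linearly independent at the optimal solutions. Then the optimal value is overestimated, or underestimated, by $\epsilon$ with probability $\exp(-(c_\pm+o(1))N\epsilon^{q/(q+1)})$ whenever $N^{-2/q}\ll\epsilon\ll1$. The threshold $N^{-2/q}$ is sharp, and a law of the same form holds for nondegenerate M-stationary points. The constants $c_\pm\in(0,\infty]$ are determined by the density and the normal derivative of the Lagrangian on the boundary of the support, together with an isoperimetric constant. In the plane the latter equals $3(\pi/4)^{1/3}$ and is attained by an arch of a cycloid. In higher dimensions we estimate it within a factor of two.

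*2020 Mathematics Subject Classification.* Primary: 90C15, 60F10. Secondary: 90C31, 90C33, 60D05.

*Key words and phrases.* SMPVCC, Voronoi projection, large deviations, M-stationary point, isoperimetric inequality.

## 1. Introduction

Equilibrium models with random data lead to the SMPVCC

$$
\min_{z\in Z}\ \mathbb E_P[f(z,\xi)]\quad\text{s.t.}\quad \min\{\mathbb E_P[F_1(z,\xi)],\dots,\mathbb E_P[F_l(z,\xi)]\}=0, \tag{1}
$$

where $Z\subset\mathbb R^n$, the functions $F_i=(F_{i1},\dots,F_{im})$ take values in $\mathbb R^m$, and $\xi$ has distribution $P$ with support $\Xi\subset\mathbb R^q$. See [12, 15] for the deterministic problem and [2] for its solution by simulation.

Liu [13] studied (1) under perturbations of $P$. One of the perturbations considered there is the *Voronoi projection* $P_N$ of [14], built on an independent sample $\xi_1,\dots,\xi_N$ from $P$: each $\xi_i$ receives the probability of its Voronoi cell. Using [18], he proved that the optimal values satisfy

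$$
\operatorname{Prob}(|V_{P_N}-V_P|\ge\epsilon)\le C(\epsilon)e^{-\beta(\epsilon)N}
$$

for some $\beta(\epsilon)>0$ [13, Corollary 2]. The proof bounds the error by the covering radius of the sample. For a bounded density this route cannot give an exponent of larger order than $\epsilon^q$, whereas equal weights typically give order $\epsilon^2$ [16]. We ask what the true exponent of the Voronoi scheme is.

Voronoi weights have also been studied outside optimization, going back to weighted Monte Carlo integration [19]. For a fixed integrand, the error of $P_N$ is the conditional bias of a nearest neighbour matching estimator [1]. Viel, Truquet and Yamane [17] proved that its root mean square is $O(N^{-2/q})$ for $C^2$ integrands under mild conditions on the support. Leluc et al. [11] obtained concentration inequalities for a corrected rule with different weights. Means and central limit theorems for the random quantization error are given in [8, 20].

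The closest work in method is that of Hirsch and Willhalm [10]. They showed that upper large deviations of sums of high powers of edge lengths in Poisson graphs are governed by a variational problem for an empty region. We follow their general plan of separating small and large holes. Our functional, however, is signed, and its leading term cancels in the interior of the support. To our knowledge, its exact tail has not been determined before, even for one integrand.

Throughout, $q\ge2$, $\theta:=q/(q+1)$, and $P$ has a positive Lipschitz density $\rho$ on a compact domain. Our contributions are the following.

- On Lipschitz domains, and under the stability hypotheses of [13], we obtain the bound $C\exp(-cN\epsilon^\theta)$. It holds for small $\epsilon\ge CN^{-1/q}$ if the data are Lipschitz in $\xi$, and for small $\epsilon\ge CN^{-2/q}$ if they are $C^2$ in $\xi$ (Corollary 4.4). The exponent is therefore much larger than $\epsilon^2$.
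- On $C^1$ domains we prove a large deviation principle for the boundary measure that drives the error, in the whole range $N^{-2/q}\ll\epsilon\ll1$ (Theorem 4.5). Its rate function involves an isoperimetric constant $\kappa_q$, which we compute for $q=2$ (Proposition 2.3).
- On $C^1$ domains, for $C^3$ data and a polytope $Z$, we deduce exact exponents for the optimal value under linear independence, and for nondegenerate M-stationary points (Theorem 4.7). For instance, if the solution is unique, $L$ is the Lagrangian at that solution and $\nu$ is the inward normal, then
$$
\frac{\log\operatorname{Prob}(|V_{P_N}-V_P|\ge\epsilon)}{N\epsilon^{\theta}}\longrightarrow-\kappa_q\inf_{x\in\partial\Xi}\frac{\rho(x)^{1-\theta}}{|\partial_\nu L(x)|^{\theta}}.
$$

Section 2 fixes notation and treats the isoperimetric problem. Section 3 gives first order expansions of optimal values and M-stationary points. Section 4 contains the probabilistic results.

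## 2. Preliminaries

We write $B(x,s)$ for an open ball, $|H|$ for Lebesgue measure, $\sigma$ for surface measure on $\partial\Xi$, and $\partial_\nu$ for the derivative along the inward unit normal. We put $[t]_+=\max(t,0)$, $0^{-\theta}=\infty$ and $\inf\emptyset=\infty$. The constants $c,C>0$ may change from line to line, and they do not depend on $N$ or $\epsilon$.

**Assumption 2.1.** $\Xi$ is the closure of a bounded open set with Lipschitz boundary, and $P$ has a density $\rho$ that is positive and Lipschitz on $\Xi$.

**Assumption 2.2.** The boundary $\partial\Xi$ is of class $C^1$.

Let $\pi_N(x)$ be a sample point nearest to $x$, and let $d_N(x):=\|x-\pi_N(x)\|$. Then $P_N$ is the image of $P$ under $\pi_N$. For a probability distribution $Q$ on $\Xi$, put

$$
\Delta_Qg:=\mathbb E_Q[g(\xi)]-\mathbb E_P[g(\xi)],\qquad \mathrm{dl}_{\mathcal G}(Q,P):=\sup_{g\in\mathcal G}|\Delta_Qg|.
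$$

Let $\mathcal G_1$ be the class of 1-Lipschitz functions. Let $\mathcal G_2$ be the class of $C^2$ functions whose gradient and Hessian have norm at most $1$ on the convex hull of $\Xi$. We write $D_1$ and $D_2$ for the corresponding metrics.

For a bounded Borel subset $H$ of the half-space $\mathbb R^q_+:=\mathbb R^{q-1}\times[0,\infty)$, define

$$
r_H(y):=\operatorname{dist}\big((y,0),\mathbb R^q_+\setminus H\big),\qquad \Lambda(H):=\frac12\int_{\mathbb R^{q-1}}r_H(y)^2\,dy,
$$

and

$$
\kappa_q:=\inf\{|H|\,\Lambda(H)^{-\theta}:\ \Lambda(H)>0\}. \tag{2}
$$

The quotient is invariant under dilations. The function $r_H$ is 1-Lipschitz and has compact support.

**Proposition 2.3.** *(i) Let $\omega$ be the volume of the unit ball of $\mathbb R^{q-1}$, and let $\underline\kappa_q:=(\omega/q)^{1-\theta}(q+1)^\theta$. Then $\underline\kappa_q\le\kappa_q\le2^\theta\underline\kappa_q$.*

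*(ii) We have $\kappa_2=3(\pi/4)^{1/3}$. The infimum is attained by the region under the cycloid arch*

$$
(\phi+\sin\phi\cos\phi,\ \cos^2\phi),\qquad|\phi|\le\pi/2.
$$

*Proof.* Write $r=r_H$, $M=\max r>0$, $h(s)=|\{r>s\}|$ and $W(s)=\int_s^\infty h$. Then $\Lambda(H)=\int_0^Msh(s)\,ds=\int_0^MW(s)\,ds$. Also $W(0)=\int r\le|H|$, since $H$ contains the vertical segment of length $r(y)$ above $y$.

Part (i). For $s<t<M$ we have $\{r>t\}+B(0,t-s)\subset\{r>s\}$. By the Brunn–Minkowski inequality, $R:=(h/\omega)^{1/(q-1)}$ satisfies $R(t)\le R(s)-(t-s)$. Hence $W\le\omega R^q/q$, that is, $-W'\ge\omega^{1/q}(qW)^{1-1/q}$ almost everywhere on $(0,M)$. It follows that

$$
\Lambda(H)\le\frac{(q/\omega)^{1/q}}{q}\int_0^MW^{1/q}(-W')\,ds\le\frac{(q/\omega)^{1/q}}{q+1}|H|^{1/\theta}.
$$

This is the lower bound. For the upper bound, take the cone $H=\{(y,t):0\le t<1-\|y\|\}$. It has $|H|=\omega/q$ and $r_H(y)\ge[1-\|y\|]_+/\sqrt2$, so $\Lambda(H)\ge\omega/(2q(q+1))$.

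Part (ii). For $0<s<M$, put $t=s^2/M$ and $w=\sqrt{s^2-t^2}$. The horizontal section of $H$ at height $t$ contains $\{r>s\}+[-w,w]$, so its length is at least $h(s)+2w$. Integrating in $t$ and using the arithmetic–geometric mean inequality, we get

$$
|H|\ge\int_0^M\Big(h(s)+2s\sqrt{1-s^2/M^2}\Big)\frac{2s}{M}\,ds=\frac{2\Lambda(H)}M+\frac{\pi M^2}4\ge3\Big(\frac\pi4\Big)^{1/3}\Lambda(H)^{2/3}.
$$

The region under the arch has area $\int_{-\pi/2}^{\pi/2}2\cos^4\phi\,d\phi=3\pi/4$. Since $(\cos^2)''\le2$, Taylor's formula at $\phi$ gives

$$
\cos^2y\le\cos^2\phi+2(\phi-y)\sin\phi\cos\phi+(\phi-y)^2=(\phi+\sin\phi\cos\phi-y)^2+\cos^4\phi.
$$

Thus $r_H(y)\ge\cos y$ for $|y|\le\pi/2$, so $\Lambda(H)\ge\pi/4$ and equality holds. $\square$

## 3. Stability analysis

Let $V_Q$ and $S_Q$ be the optimal value and the solution set of (1) with $P$ replaced by $Q$. We set $V_Q=\infty$ if that problem is infeasible. The expansions in this section are of a standard type [3, 15]. We include proofs because we need remainders that are uniform in $Q$.

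**Assumption 3.1.** $Z$ is a compact convex polyhedron, given by finitely many affine inequalities $b(z)\ge0$. The functions $f$ and $F_i$ are $C^3$ on $\mathbb R^n\times\mathbb R^q$.

Collect the functions $F_{ij}$ and the components of $b$ in one vector $h(z,\xi)=(h_k(z,\xi))_k$. Put $G_Q(z):=\mathbb E_Q[h(z,\xi)]$ and $\varphi_Q(z):=\mathbb E_Q[f(z,\xi)]$. A point $z$ is feasible for $Q$ exactly when $G_Q(z)\ge0$ and each *column* $\{F_{1j},\dots,F_{lj}\}$ contains an active constraint. Let $A(z):=\{k:G_{P,k}(z)=0\}$. We say that LICQ holds at $z$ if the gradients $\nabla G_{P,k}(z)$, $k\in A(z)$, are linearly independent.

On a bounded neighbourhood of $Z$, the difference $(\varphi_Q,G_Q)-(\varphi_P,G_P)$ is $O(D_2(Q,P))$ in the $C^1$ norm. It also tends to zero in the $C^2$ norm as $D_2(Q,P)\to0$, since this convergence implies weak convergence of $Q$ to $P$.

### 3.1. Optimal values

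**Assumption 3.2.** $S_P$ is nonempty, and LICQ holds at each of its points.

Let $z\in S_P$. Nearby points at which all constraints in $A(z)$ vanish are feasible. Hence there is a unique $u(z)$, vanishing outside $A(z)$, with $\nabla\varphi_P(z)=\sum_ku_k(z)\nabla G_{P,k}(z)$. By LICQ, $u$ is continuous on the compact set $S_P$. Define

$$
L_z(\xi):=f(z,\xi)-u(z)^Th(z,\xi).
$$

**Theorem 3.3.** *Under Assumptions 3.1 and 3.2, as $D_2(Q,P)\to0$,*

$$
V_Q-V_P=\min_{z\in S_P}\Delta_QL_z+o(D_2(Q,P)).
$$

*Proof.* We argue along a sequence with $t:=D_2(Q,P)\to0$, and may pass to subsequences. Let $\bar z\in S_P$ and $A=A(\bar z)$. By LICQ and the inverse function theorem, either of two sequences $z,z'\to\bar z$ may be prescribed and the other chosen so that

$$
G_{Q,A}(z)=G_{P,A}(z'),\qquad\|z-z'\|=O(t).
$$

The constraints outside $A$ remain positive, so $z$ is feasible for $Q$ if and only if $z'$ is feasible for $P$. Put $\ell_Q:=\varphi_Q-u(\bar z)^TG_Q$. Since $\nabla\ell_P(\bar z)=0$,

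$$
\varphi_Q(z)-\varphi_P(z')=(\ell_Q-\ell_P)(z)+\ell_P(z)-\ell_P(z')=\Delta_QL_{\bar z}+o(t). \tag{3}
$$

First let $z'\in S_P$ minimize $\Delta_QL_{z'}$, with $z'\to\bar z$. Then $\Delta_QL_{z'}=\Delta_QL_{\bar z}+o(t)$, and (3) gives the upper estimate for $V_Q$. In particular, $S_Q$ is nonempty.

Next let $z\in S_Q$, with $z\to\bar z$. The upper estimate shows that $\bar z\in S_P$. Since $\varphi_P(z')\ge V_P$, (3) gives the lower estimate. $\square$

### 3.2. M-stationary points

Following [12, 13], a feasible point $z$ is *M-stationary* for $Q$ if $\nabla\varphi_Q(z)=\sum_ku_k\nabla G_{Q,k}(z)$ for some $u$ with the following properties. It vanishes on inactive constraints and is nonnegative on those defining $Z$. Moreover, the multipliers of two distinct active constraints in one column are both positive or have product zero.

Let $\bar z$ be M-stationary for $P$, with multiplier $\bar u$ and $A=A(\bar z)$. Put

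$$
R(z,u_A,\xi):=\Big(\nabla_zf(z,\xi)-\sum_{k\in A}u_k\nabla_zh_k(z,\xi),\ h_A(z,\xi)\Big).
$$

We call $\bar z$ *nondegenerate* if

- LICQ holds at $\bar z$;
- $\bar u_k>0$ for each active constraint that defines $Z$ or shares its column with another active constraint;
- the Jacobian $\mathcal J$ of $\mathbb E_P[R(\cdot,\cdot,\xi)]$ at $(\bar z,\bar u_A)$ is nonsingular.

In this case, let $\psi(\xi)\in\mathbb R^n$ be the $z$-block of $-\mathcal J^{-1}R(\bar z,\bar u_A,\xi)$.

**Theorem 3.4.** *Let Assumption 3.1 hold and let $\bar z$ be nondegenerate. There is a neighbourhood of $\bar z$ that contains exactly one M-stationary point $z_Q$ for each $Q$ with $D_2(Q,P)$ small enough, and*

$$
z_Q-\bar z=\Delta_Q\psi+o(D_2(Q,P)).
$$

*Proof.* The map $\mathbb E_Q[R]$ converges to $\mathbb E_P[R]$ in $C^1$, and its value at $(\bar z,\bar u_A)$ is $O(D_2(Q,P))$. By the implicit function theorem, it has a unique zero near that point, and this zero has the stated expansion. Positive multipliers remain positive, so the zero is an M-stationary pair.

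Conversely, suppose that $Q\to P$ and that M-stationary points for $Q$ converge to $\bar z$. Their active sets are eventually contained in $A$, so their multipliers converge to $\bar u$ by LICQ. Each $k\in A$ is then active, either because its multiplier is positive or because it is the only member of $A$ in its column. The pairs are therefore zeros of $\mathbb E_Q[R]$. $\square$

We put $\|z_Q-\bar z\|=\infty$ for the remaining $Q$.

## 4. Discrete approximation

Assumption 2.1 is in force throughout this section. It gives $P(B(x,s))\ge cs^q$ and $\sigma(\partial\Xi\cap B(x,s))\le Cs^{q-1}$ for $x\in\Xi$ and $0<s\le\operatorname{diam}\Xi$.

For such $s$, let $\mathcal P_s$ be the Voronoi partition of $\Xi$ generated by a fixed maximal $s/2$-separated subset. Its cells have diameter at most $s$ and probability at least $cs^q$. There are at most $Cs^{-q}$ cells, and at most $Cs^{1-q}$ of them meet $\partial\Xi$. A cell is *empty* if it contains no sample point. If $d_N(x)>s$, then the cell containing $x$ is empty.

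### 4.1. Tail bounds

Define the random measure $\mu_N:=\frac12\rho\,d_N^2\,\sigma$ on $\partial\Xi$.

**Lemma 4.1.** *For all $g\in\mathcal G_2$,*

$$
\Big|\Delta_{P_N}g-\int_{\partial\Xi}\partial_\nu g\,d\mu_N\Big|\le C\int_\Xi d_N^2\,dx.
$$

*Proof.* We use the identity $\nabla(d_N^2/2)=x-\pi_N(x)$, which holds almost everywhere and is familiar from quantization. By Taylor's formula, $g\circ\pi_N-g$ differs from $-\nabla g\cdot\nabla(d_N^2/2)$ by at most $d_N^2/2$. The divergence theorem gives

$$
-\int_\Xi\rho\nabla g\cdot\nabla\frac{d_N^2}2\,dx=\int_{\partial\Xi}\partial_\nu g\,d\mu_N+\int_\Xi\frac{d_N^2}2\operatorname{div}(\rho\nabla g)\,dx,
$$

and $\operatorname{div}(\rho\nabla g)$ is bounded uniformly over $\mathcal G_2$. $\square$

**Lemma 4.2.** *Let $(X,\lambda,k,\alpha)$ be one of*

$$
(\Xi,dx,q,1),\qquad(\Xi,dx,q,2),\qquad(\partial\Xi,\sigma,q-1,2),
$$

*and put $p=k+\alpha-q\ge1$. There are $c,C>0$ such that, for all $N$, all $u\ge CN^{-\alpha/q}$ and all $b>0$,*

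$$
\operatorname{Prob}\Big(\int_{X\cap\{d_N\le b\}}d_N^\alpha\,d\lambda\ge u\Big)\le\exp(-cNub^{-p}), \tag{4}
$$

$$
\operatorname{Prob}\Big(\int_Xd_N^\alpha\,d\lambda\ge u\Big)\le C\exp(-cNu^{q/(k+\alpha)}). \tag{5}
$$

*Proof.* Define $s_0$ by $s_0^\alpha\lambda(X)=u/2$, and let $s_j=2^js_0$. Taking $C$ large makes $Ns_0^q$ as large as we need. The integral in (4) is at most

$$
\frac u2+\sum_{j\ge0:\ s_j<b}4s_j^\alpha\,\lambda\{d_N>s_j\}.
$$

The weights $w_j:=(2^{-j}+(s_j/b)^{1/2})/6$, taken over $s_j<b$, sum to less than $1$. So the event in (4) forces $\lambda\{d_N>s_j\}\ge w_ju/(8s_j^\alpha)$ for some such $j$. In particular, $s_j<\operatorname{diam}\Xi$. Each cell of $\mathcal P_{s_j}$ has $\lambda$-measure $O(s_j^k)$. Hence at least

$$
n_j:=\lceil c_1w_jus_j^{-k-\alpha}\rceil
$$

of the at most $C_1s_j^{-k}$ cells meeting $X$ are empty. The probability of this is at most

$$
\Big(\frac{eC_1s_j^{-k}}{n_j}\Big)^{n_j}e^{-c_2Nn_js_j^q}\le(C_28^j)^{n_j}e^{-c_2Nn_js_j^q}\le e^{-c_2Nn_js_j^q/2}.
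$$

The last step uses $Ns_j^q=2^{jq}Ns_0^q$ with $Ns_0^q$ large.

Now $2n_j\ge1+c_1w_jus_j^{-k-\alpha}$, and $w_js_j^{-p}\ge b^{-p}/6$ because $p\ge1$. The bound is therefore at most

$$
\exp(-c_22^{jq}Ns_0^q/4)\,\exp(-cNub^{-p}).
$$

The first factors sum to at most $1$, which proves (4).

For (5), take $b=u^{1/(k+\alpha)}$, so that $ub^{-p}=b^q$. The remaining event $\{\sup_Xd_N>b\}$ has probability at most $Cb^{-k}e^{-cNb^q}$. Since $b^{-1}\le N$ and $Nb^q\ge N^{k/(k+\alpha)}$, the prefactor is absorbed by decreasing $c$. $\square$

**Theorem 4.3.** *For $\alpha\in\{1,2\}$ there are $c,C>0$ such that*

$$
\operatorname{Prob}(D_\alpha(P_N,P)\ge\epsilon)\le Ce^{-cN\epsilon^\theta}\qquad\text{whenever }CN^{-\alpha/q}\le\epsilon\le1.
$$

*Proof.* We have $D_1(P_N,P)\le\int d_N\,dP$. By Lemma 4.1,

$$
D_2(P_N,P)\le C\int_{\partial\Xi}d_N^2\,d\sigma+C\int_\Xi d_N^2\,dx.
$$

Apply (5), noting that $\epsilon^{q/(q+2)}\ge\epsilon^\theta$. $\square$

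We recall [13, Theorem 3.3(iii)], which does not use Assumptions 3.1 and 3.2 above. Let $\mathcal G$ consist of the functions $f(z,\cdot)$ and $F_{ij}(z,\cdot)$, $z\in Z$. Suppose that $Z$ is compact and convex, the data are continuous, and $f$ is Lipschitz in $z$ uniformly in $\xi$. Suppose also that, for all $Q$ in a $\mathrm{dl}_{\mathcal G}$-neighbourhood of $P$, the feasible set $\mathcal F_Q$ is nonempty and

$$
\operatorname{dist}(z,\mathcal F_Q)\le\beta\big\|\min_i\mathbb E_Q[F_i(z,\xi)]\big\|\qquad(z\in Z)
$$

with a fixed $\beta$. Then $|V_Q-V_P|\le C\,\mathrm{dl}_{\mathcal G}(Q,P)$ in that neighbourhood. Combining this with Theorem 4.3 gives the following.

**Corollary 4.4.** *Under these hypotheses, suppose that $\mathcal G$ is contained in a multiple of $\mathcal G_\alpha$, where $\alpha\in\{1,2\}$. Then there are $c,C,\epsilon_0>0$ such that*

$$
\operatorname{Prob}(|V_{P_N}-V_P|\ge\epsilon)\le Ce^{-cN\epsilon^\theta}\qquad\text{whenever }CN^{-\alpha/q}\le\epsilon\le\epsilon_0.
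$$

### 4.2. Large deviations at the boundary

From now on Assumption 2.2 also holds, and we fix a positive sequence with

$$
\epsilon_N\to0,\qquad N^{2/q}\epsilon_N\to\infty. \tag{6}
$$

Write $\epsilon=\epsilon_N$, $r=\epsilon^{1/(q+1)}$ and $v_N:=N\epsilon^\theta=Nr^q$. Eventually $v_N\ge N^{(q-1)/(q+1)}$, so $\log(1/r)=o(v_N)$.

Let $\mathcal M$ be the space of finite nonnegative measures on $\partial\Xi$. We give it the weak topology, metrized by the bounded Lipschitz distance $d_{BL}$. If $\mu=\sum_ia_i\delta_{x_i}$ with distinct points $x_i$, define

$$
I(\mu):=\kappa_q\sum_i\rho(x_i)^{1-\theta}a_i^\theta.
$$

For all other $\mu$, put $I(\mu)=\infty$. Functionals of this type are studied in [4].

**Theorem 4.5.** *Under Assumptions 2.1 and 2.2 and condition (6), the measures $\mu_N/\epsilon_N$ satisfy a large deviation principle in $\mathcal M$ with speed $v_N$ and good rate function $I$. That is, $I$ has compact level sets and, for closed $\mathcal C$ and open $\mathcal O$,*

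$$
\limsup_N\frac{\log\operatorname{Prob}(\mu_N/\epsilon_N\in\mathcal C)}{v_N}\le-\inf_{\mathcal C}I,\qquad\liminf_N\frac{\log\operatorname{Prob}(\mu_N/\epsilon_N\in\mathcal O)}{v_N}\ge-\inf_{\mathcal O}I.
$$

*Proof.* **Step 1: level sets.** If $I(\mu)\le t$, the masses in decreasing order satisfy $a_i\le(Ct/i)^{1/\theta}$, which is summable. Any sequence in the level set has a subsequence along which every $a_i$ and $x_i$ converges. The measures then converge weakly. By Fatou's lemma and the subadditivity of $a\mapsto a^\theta$, the limit also has $I\le t$.

**Step 2: two estimates.** At $x\in\partial\Xi$, choose orthonormal coordinates $(y,y_q)$ centred at $x$ in which $\Xi$ is locally $\{y_q\ge\gamma(y)\}$, with $\nabla\gamma(0)=0$. Put $\Phi_x(y,y_q):=(y,y_q-\gamma(y))$. This map preserves volume. On $B(x,3s)$ it changes distances and surface measure by factors $1+o(1)$ as $s\to0$, uniformly in $x$.

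Hence, uniformly over Borel sets $E\subset\Xi\cap B(x,s)$, with $H=\Phi_x(E)$,

$$
\begin{aligned}
P(E)&=(1+o(1))\rho(x)|H|,\\
\Lambda_\Xi(E)&:=\frac12\int_{\partial\Xi}\operatorname{dist}(\cdot,\Xi\setminus E)^2\rho\,d\sigma=(1+o(1))\rho(x)\Lambda(H).
\end{aligned} \tag{7}
$$

By (2),

$$
P(E)\ge(1-o(1))\,\kappa_q\,\rho(x)^{1-\theta}\Lambda_\Xi(E)^\theta. \tag{8}
$$

Next, (4) and (6) give, for fixed $\eta,\delta>0$ and large $N$,

$$
\operatorname{Prob}\big(\mu_N\{d_N\le\delta r\}\ge\eta\epsilon\big)\le\exp(-c\eta v_N/\delta), \tag{9}
$$

where $c$ does not depend on $\eta$ or $\delta$.

**Step 3: upper bound.** Fix $t>0$ and $\eta\in(0,1/2)$, and choose $\delta$ with $c\eta/\delta\ge t$ in (9). Put $s=\eta\delta r$, and let $W$ be the union of the empty cells of $\mathcal P_s$. There is an integer $J$, independent of $N$, such that any $J$ cells have total probability at least $tr^q$. If $P(W)\ge tr^q$, some family of at most $J$ empty cells therefore has probability at least $tr^q$. Thus

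$$
\operatorname{Prob}(P(W)\ge tr^q)\le(Cs^{-q})^Je^{-Ntr^q}=e^{-(t+o(1))v_N}. \tag{10}
$$

Suppose that neither of the events in (9) and (10) occurs. Put

$$
Y:=\{x\in\partial\Xi:d_N(x)>\delta r\},\qquad U:=\bigcup_{x\in Y}B(x,(1-\eta)d_N(x)).
$$

For $x\in Y$ we have $s<\eta d_N(x)$. So a cell meeting $B(x,(1-\eta)d_N(x))$ lies in $B(x,d_N(x))$ and is empty. Hence $U\cap\Xi\subset W$.

Since $P(W)<tr^q$, all the balls have radius $O(r)$, and their centres lie in fewer than $J$ cells. Thus $U$ is covered by $J$ balls of radius $O(r)$, and every connected component $U_i$ of $U$ has diameter $O(r)$. These bounds are uniform over the samples under consideration.

Choose $x_i\in Y\cap U_i$ and put $a_i=\mu_N(Y\cap U_i)/\epsilon$. For $x\in Y\cap U_i$ we have $\operatorname{dist}(x,\Xi\setminus U_i)\ge(1-\eta)d_N(x)$. Therefore $\Lambda_\Xi(U_i\cap\Xi)\ge(1-\eta)^2a_i\epsilon$. For large $N$, (8) gives

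$$
P(U_i)\ge(1-\eta)^3\kappa_q\rho(x_i)^{1-\theta}a_i^\theta r^q.
$$

Summing over $i$, we see that $\mu:=\sum_ia_i\delta_{x_i}$ satisfies $I(\mu)\le(1-\eta)^{-3}t$. In particular its mass is bounded, and so

$$
d_{BL}(\mu_N/\epsilon,\mu)\le\eta+O(r).
$$

Now let $\mathcal C$ be closed and let $0<t<t'<\inf_{\mathcal C}I$. The compact set $\{I\le t'\}$ is at positive distance from $\mathcal C$. For small $\eta$ and large $N$, the event $\mu_N/\epsilon\in\mathcal C$ therefore implies one of the events in (9) and (10). This proves the upper bound.

**Step 4: lower bound.** Let $\mu\in\mathcal O$ with $I(\mu)<\infty$. By truncation, we may assume that $\mu=\sum_ia_i\delta_{x_i}$ is a finite sum. Take $\eta>0$ so small that the closed $3\eta$-ball around $\mu$ lies in $\mathcal O$.

In (2) it suffices to consider finite unions of closed cubes from a grid of $\mathbb R^q_+$. Indeed, replacing $H$ by the union of the cubes of side $s$ that it contains does not increase $|H|$, and lowers $r_H$ by at most $s\sqrt q$. After dilation, we can thus choose such unions $H_i$ with

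$$
\rho(x_i)\Lambda(H_i)=a_i,\qquad\sum_i\rho(x_i)|H_i|\le I(\mu)+\eta.
$$

Let $E_i:=\Phi_{x_i}^{-1}(rH_i)$ and $K:=\Xi\setminus\bigcup_iE_i$. By (7), all sample points lie in $K$ with probability

$$
P(K)^N\ge e^{-(I(\mu)+\eta+o(1))v_N}.
$$

Each point of $\mathbb R^q_+\setminus H_i$ lies in a grid cube whose interior misses $H_i$. Consequently $P(K\cap B(x,s))\ge c_0s^q$ for $x\in K$ and $0<s\le r$, where $c_0>0$ does not depend on $N$.

Fix $\delta\in(0,1)$, and cover $K$ by $O((\delta r)^{-q})$ balls of radius $\delta r/2$ centred in $K$. Given that the sample lies in $K$, the probability that one of these balls is missed is at most

$$
C(\delta r)^{-q}\exp(-c_0(\delta/2)^qv_N),
$$

which tends to zero. Hence, with probability at least $P(K)^N/2$ for large $N$,

$$
\operatorname{dist}(\cdot,K)\le d_N\le\operatorname{dist}(\cdot,K)+\delta r\quad\text{on }\Xi. \tag{11}
$$

On $E_i$ we have $\operatorname{dist}(\cdot,K)=\operatorname{dist}(\cdot,\Xi\setminus E_i)=O(r)$ for large $N$, and $\sigma(\partial\Xi\cap E_i)=O(r^{q-1})$. So (7) and (11) give

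$$
\mu_N(E_i)/\epsilon=a_i+O(\delta)+o(1).
$$

On $K$ we have $d_N\le\delta r$. Thus $\mu_N(K)<\eta\epsilon$ outside the event in (9).

Choose $\delta$ so small that the $O(\delta)$ errors total at most $\eta$ and that $c\eta/\delta>I(\mu)+2\eta$. The event in (9) is then negligible compared with $P(K)^N$. We obtain $d_{BL}(\mu_N/\epsilon,\mu)\le3\eta$ with probability at least $e^{-(I(\mu)+\eta+o(1))v_N}$. Letting $\eta\to0$ completes the proof. $\square$

### 4.3. Exact exponents

The next lemma is a delta method for large deviations, in the spirit of [7]. Let $\mathcal G$ be a nonempty subset of a multiple of $\mathcal G_2$. Regard $\Delta_Q$ as an element of $\ell^\infty(\mathcal G)$. For $\mu\in\mathcal M$, define $\hat\mu\in\ell^\infty(\mathcal G)$ by $\hat\mu(g):=\int\partial_\nu g\,d\mu$.

**Lemma 4.6.** *Let $\Psi:\ell^\infty(\mathcal G)\to\mathbb R$ be Lipschitz and positively homogeneous. Let $T$ be a measurable extended real-valued functional with $T(Q)=\Psi(\Delta_Q)+o(D_2(Q,P))$ as $D_2(Q,P)\to0$. Under (6),*

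$$
\lim_N\frac{\log\operatorname{Prob}(T(P_N)\ge\epsilon_N)}{v_N}=-c_T,\qquad c_T:=\inf\{I(\mu):\Psi(\hat\mu)\ge1\}\in(0,\infty].
$$

*If $\Psi$ is convex, then*

$$
c_T=\kappa_q\inf_{x\in\partial\Xi}\rho(x)^{1-\theta}[\Psi(\hat\delta_x)]_+^{-\theta}.
$$

*Proof.* The functions $\partial_\nu g$, $g\in\mathcal G$, are uniformly bounded and equicontinuous on $\partial\Xi$. So $\mu\mapsto\Psi(\hat\mu)$ is continuous. Also $\Psi(\hat\mu)\le C\mu(\partial\Xi)\le CI(\mu)^{1/\theta}$, which gives $c_T>0$.

For fixed $\eta,M>0$ and large $N$, (5) and Theorem 4.3 give

$$
\operatorname{Prob}\Big(\int_\Xi d_N^2\,dx\ge\eta\epsilon\Big)\le Ce^{-cN(\eta\epsilon)^{q/(q+2)}},\qquad\operatorname{Prob}(D_2(P_N,P)\ge M\epsilon)\le Ce^{-cM^\theta v_N}.
$$

The first exponent divided by $v_N$ tends to $-\infty$, and $M$ is arbitrary. Lemma 4.1 therefore shows that, for every $\eta>0$,

$$
\frac1{v_N}\log\operatorname{Prob}\big(|T(P_N)-\Psi(\hat\mu_N)|>\eta\epsilon\big)\to-\infty.
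$$

Apply Theorem 4.5 to the closed set $\{\Psi(\hat\mu)\ge1-\eta\}$ and the open set $\{\Psi(\hat\mu)>1+\eta\}$. Since $I(t\mu)=t^\theta I(\mu)$, the upper and lower limits lie between $-(1+2\eta)^\theta c_T$ and $-(1-\eta)^\theta c_T$. Let $\eta\to0$.

Finally, let $\Psi$ be convex and let $c'$ be the claimed value. Single atoms give $c_T\le c'$. Conversely, if $\mu=\sum_ia_i\delta_{x_i}$ and $\Psi(\hat\mu)\ge1$, then sublinearity gives $\sum_ia_i[\Psi(\hat\delta_{x_i})]_+\ge1$. Hence $c'<\infty$ and

$$
I(\mu)\ge c'\sum_i\big(a_i[\Psi(\hat\delta_{x_i})]_+\big)^\theta\ge c'.\qquad\square
$$

We can now state the main result.

**Theorem 4.7.** *Let $q\ge2$, let Assumptions 2.1, 2.2 and 3.1 hold, and let $\epsilon_N$ satisfy (6).*

*(i) Under Assumption 3.2,*

$$
\lim_N\frac{\log\operatorname{Prob}\big(\pm(V_{P_N}-V_P)\ge\epsilon_N\big)}{N\epsilon_N^\theta}=-c_\pm,
$$

*where*

$$
c_-=\kappa_q\inf_{z\in S_P,\ x\in\partial\Xi}\rho(x)^{1-\theta}[-\partial_\nu L_z(x)]_+^{-\theta},
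$$

$$
c_+=\kappa_q\inf\Big\{\sum_i\rho(x_i)^{1-\theta}a_i^\theta:\ a_i\ge0,\ x_i\in\partial\Xi,\ \sum_ia_i\partial_\nu L_z(x_i)\ge1\ \text{ for all }z\in S_P\Big\}.
$$

*If $S_P=\{\bar z\}$, then $c_+=\kappa_q\inf_{x\in\partial\Xi}\rho(x)^{1-\theta}[\partial_\nu L_{\bar z}(x)]_+^{-\theta}$.*

*(ii) If $\bar z$ is a nondegenerate M-stationary point, then*

$$
\lim_N\frac{\log\operatorname{Prob}(\|z_{P_N}-\bar z\|\ge\epsilon_N)}{N\epsilon_N^\theta}=-\kappa_q\inf_{x\in\partial\Xi}\rho(x)^{1-\theta}\|\partial_\nu\psi(x)\|^{-\theta}.
$$

*(iii) If $\mathcal G$ is a nonempty subset of a multiple of $\mathcal G_2$, such as the class of data functions used in Corollary 4.4, then*

$$
\lim_N\frac{\log\operatorname{Prob}(\mathrm{dl}_{\mathcal G}(P_N,P)\ge\epsilon_N)}{N\epsilon_N^\theta}=-\kappa_q\inf_{x\in\partial\Xi}\rho(x)^{1-\theta}\Big(\sup_{g\in\mathcal G}|\partial_\nu g(x)|\Big)^{-\theta}.
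$$

*Proof.* Part (i). Apply Theorem 3.3 and Lemma 4.6 with $\mathcal G=\{L_z:z\in S_P\}$ and $\Psi(\Delta)=\pm\inf_z\Delta(L_z)$. This $\Psi$ is convex for the minus sign, and linear when the solution is unique.

Part (ii). Use Theorem 3.4 and Lemma 4.6 with $\mathcal G=\{e^T\psi:\|e\|\le1\}$ and $\Psi$ the supremum norm.

Part (iii). Use Lemma 4.6 with the supremum norm. $\square$

**Remark 4.8.** The theorem also identifies the best exponent $\beta(\epsilon)$ in [13, Corollary 2] under the hypotheses of part (i). Suppose that $c_*:=\min(c_+,c_-)$ is finite. Then the lower and upper limits in $N$ of

$$
-N^{-1}\log\operatorname{Prob}(|V_{P_N}-V_P|\ge\epsilon)
$$

are both $(c_*+o(1))\epsilon^\theta$ as $\epsilon\downarrow0$. Otherwise, we could choose $\epsilon^{(j)}\to0$ and increasing $N_j$, with $N_j^{2/q}\epsilon^{(j)}\ge j$, along which the theorem fails. Setting $\epsilon_N=\epsilon^{(j)}$ for $N_j\le N<N_{j+1}$ would give a sequence satisfying (6), a contradiction.

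**Example 4.9.** Let $P$ be uniform on the unit ball. Take $Z=[-2,2]$, $f=z$, $F_1=g(\xi)-z$ and $F_2=1$, where $g$ is smooth and $|g|\le1$ on $\Xi$. Then $V_Q=\mathbb E_Q[g]$ and $L_{\bar z}=g$.

(a) If $q=2$ and $g$ is a coordinate function, then under (6)

$$
\log\operatorname{Prob}(V_{P_N}-V_P\ge\epsilon_N)\sim-3\cdot4^{-1/3}N\epsilon_N^{2/3}.
$$

With equal weights, the moderate deviation theorem [5] gives $-2N\epsilon_N^2$ instead. The gain is possible because Voronoi weights use knowledge of $P$.

(b) The lower restriction in (6) is sharp in every dimension $q\ge2$. Take $g=\|\xi\|^2/2$, for which $0<c_-<\infty$. The calculation in Lemma 4.1 is then exact and gives

$$
X_N:=V_P-V_{P_N}=\frac q{2\sigma(\partial\Xi)}\int_{\partial\Xi}d_N^2\,d\sigma-\frac{q+1}2\int_\Xi d_N^2\,dP.
$$

We have $\operatorname{Prob}(d_N(x)\ge s)=(1-P(B(x,s)))^N$. Hence $N^{2/q}\mathbb E[d_N(x)^2]$ is uniformly bounded. It tends to $\Gamma(1+2/q)$ at interior points and to $2^{2/q}\Gamma(1+2/q)$ at boundary points. So

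$$
N^{2/q}\mathbb E[X_N]\to b:=\tfrac12\Gamma(1+2/q)\,(2^{2/q}q-q-1)>0.
$$

Similarly, $\mathbb E[X_N^2]=O(N^{-4/q})$. By the Cauchy–Schwarz inequality, $\operatorname{Prob}(X_N\ge bN^{-2/q}/2)$ stays bounded away from zero. Theorem 4.7 therefore fails for $\epsilon_N=bN^{-2/q}/2$.

Some questions remain open. We have no closed form for $\kappa_q$ when $q\ge3$. Supports with corners are covered by Theorem 4.3 and Corollary 4.4, but not by the exact asymptotics. When a constant in Theorem 4.7 is infinite, we have shown only that the logarithm of the probability tends to $-\infty$ faster than $N\epsilon_N^\theta$.
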